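\documentclass[abstracton]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\newtheorem{them}{Theorem}
\newtheorem{defi}[them]{Definition}
\newtheorem{coll}[them]{Corollary}
\newtheorem{lemma}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\newtheorem{algo}[them]{Algorithm}
\newtheorem{probl}[them]{Problem}
\theoremstyle{definition}
\newtheorem{exam}[them]{Example}
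\newtheorem{rem}[them]{Remark}

\begin{document}

\title{On the Sparsity and the Convergence Rate of the Regularized Functional Matching Pursuit (RFMP) for Localized Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RFMP approximates the Tikhonov-regularized solution of a linear inverse problem by adding one dictionary element at a time. Michel and Orzlowski \cite{MO} proved its convergence under a semi-frame condition and the hypothesis that no element is chosen more than a fixed number of times. Both hypotheses were removed in \cite{KM}. These results do not show that the computed expansion is sparse. For general dictionaries, the worst-case exponent of convergence is only $0.182\ldots$, even for a combination of two elements \cite{KS}.

We assume that the regularized normal operator is invertible, that the dictionary has a lower frame bound, and that both are localized over $\Z^\nu$ with an envelope in $\ell^p$, $0<p\le1$. No incoherence is required, and the dictionary may be a continuum. We prove that the coefficients of recurring choices decay geometrically and that the whole run is dominated pointwise by a convolution of the frame coefficients of the initial error. Consequently, the expansion converges unconditionally, its $\ell^p$-quasi-norm is within a constant factor of the smallest possible one, and the error is $O(n^{1/2-1/p})$ whenever an $\ell^p$-expansion exists. This covers the classical matching pursuit with Gabor dictionaries of bounded scale. It also covers downward continuation with spherical harmonics and Abel--Poisson kernels of bounded scale, where the error is $O(\exp(-cn^{1/3}))$. For a class of mildly ill-posed problems which are localized in the data space, the stopped iteration is a regularization even without a penalty. Finally, we replace $\Z^\nu$ by a graph of bounded degree. The $\ell^p$-estimate then holds for all dictionaries of finite range and all $p$ if and only if the graph has subexponential growth.
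\end{abstract}

\section{Summary of the RFMP}

We consider the following problem.

\begin{probl}\label{Problem}
Let $\cH$ and $\cY$ be real or complex Hilbert spaces, let $\F\colon\cH\to\cY$ be linear and bounded, and let $y\in\cY$ and $\lambda\ge0$. Assume that $\cA\coloneqq\F^*\F+\lambda\Id\ge\mu\Id$ for some $\mu>0$, which is always true if $\lambda>0$. The task is to approximate $F_\infty\coloneqq\cA^{-1}\F^*y$ by a combination of few elements of a dictionary $\cD\subset\cH\setminus\{0\}$.
\end{probl}

We write $\ip FG_\cA\coloneqq\ip{\cA F}G$, so that $\|F\|_\cA^2=\|\F F\|^2+\lambda\|F\|^2$. The iterates of the RFMP do not depend on the scaling of the dictionary elements. We therefore assume that $\|d\|_\cA=1$ for all $d\in\cD$.

\begin{algo}[RFMP]\label{RFMP}
Fix $t\in(0,1]$ and $F_0\in\cH$. For $n=0,1,2,\dots$, put $R^n\coloneqq y-\F F_n$ and do the following.
\begin{enumerate}
\item Choose $d_{n+1}\in\cD$ such that $\alpha_{n+1}\coloneqq\ip{R^n}{\F d_{n+1}}-\lambda\ip{F_n}{d_{n+1}}$ satisfies
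\[
|\alpha_{n+1}|\ge t\,\sup_{d\in\cD}\bigl|\ip{R^n}{\F d}-\lambda\ip{F_n}{d}\bigr|\,.
\]
\item Put $F_{n+1}\coloneqq F_n+\alpha_{n+1}d_{n+1}$.
\end{enumerate}
\end{algo}

For $t=1$, where the maximizers are assumed to exist, this is the algorithm of \cite{MO}. For $t<1$, it is the weak variant of \cite{KM}. The case $\F=\Id$, $\lambda=0$ is the \emph{classical matching pursuit} of Mallat and Zhang \cite{MZ}. All results below hold for every admissible sequence of choices.

The errors $E_n\coloneqq F_\infty-F_n$ satisfy $\cA E_n=\F^*R^n-\lambda F_n$. Hence,
\begin{equation}\label{step}
\begin{gathered}
E_n=E_{n-1}-\alpha_nd_n,\qquad \alpha_n=\ip{E_{n-1}}{d_n}_\cA,\qquad \|E_{n-1}\|_\cA^2-\|E_n\|_\cA^2=|\alpha_n|^2,\\
\sup_{d\in\cD}|\ip{E_{n-1}}d_\cA|\le t^{-1}|\alpha_n|\,.
\end{gathered}
\end{equation}
We need one known result. It goes back to Jones \cite{Jones}, see \cite{KM} for the RFMP.

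\begin{lemma}\label{Convlemma}
If the span of $\cD$ is dense in $\cH$, then $E_n\to0$ and $\|E_n\|_\cA^2=\sum_{m>n}|\alpha_m|^2$.
\end{lemma}
\begin{proof}
By \eqref{step}, $\sum_n|\alpha_n|^2\le\|E_0\|_\cA^2$, and the bounded sequence $(E_n)_n$ tends weakly to $0$. With $E_n=E_0-\sum_{m\le n}\alpha_md_m$, we get
\[
\|E_n\|_\cA^2\le|\ip{E_n}{E_0}_\cA|+t^{-1}|\alpha_{n+1}|\sqrt n\,\|E_0\|_\cA\,.
\]
The lower limit of the right-hand side is $0$, and the left-hand side is non-increasing.
\end{proof}

\section{Localized Dictionaries}

Let $|\cdot|$ be the maximum norm on $\Z^\nu$. For $0<p\le1$ and $s\ge0$, the space $\ell^p_s$ consists of all sequences $b$ on $\Z^\nu$ with
\[
\|b\|_{p,s}^p\coloneqq\sum_k(1+|k|)^{sp}|b(k)|^p<\infty\,.
\]
We write $\ell^p\coloneqq\ell^p_0$. The functional $\|\cdot\|_{p,s}^p$ is subadditive, and $\|b*c\|_{p,s}\le\|b\|_{p,s}\|c\|_{p,s}$. Moreover, the convolution with an element of $\ell^p$ is bounded on $\ell^r$ for $p\le r\le\infty$. Inequalities between sequences are meant pointwise.

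The following definition is modelled on the localized frames of Gr\"ochenig \cite{Gro04}.

\begin{defi}\label{Def}
The dictionary $\cD$ is called \emph{$\ell^p_s$-localized} if there are a Parseval frame $(u_k)_{k\in\Z^\nu}$ of $\cH$, in which zero elements are allowed, a \emph{centre} $\kappa(d)\in\Z^\nu$ for each $d\in\cD$, an \emph{envelope} $\vp\in\ell^p_s$ and a constant $a>0$ such that
\begin{enumerate}
\item[\textup{(L1)}] $|\ip{u_j}{u_k}|+|\ip{\cA u_j}{u_k}|\le\vp(j-k)$ for all $j,k$,
\item[\textup{(L2)}] $|\ip d{u_k}|\le\vp(k-\kappa(d))$ for all $d\in\cD$ and all $k$,
\item[\textup{(L3)}] $\sum_k\sup_{d:\,\kappa(d)=k}|\ip Fd|^2\ge a\|F\|^2$ for all $F\in\cH$, where $\sup\emptyset\coloneqq0$.
\end{enumerate}
It is \emph{exponentially localized} if $\vp$ decays exponentially. For $G\in\cH$, we denote the sequence $(|\ip G{u_k}|)_k$ by $[G]$.
\end{defi}

The frame $(u_k)_k$ is only used in the analysis. Condition (L3) holds if $\cD$ contains a frame with a bounded number of elements per centre. Apart from this frame, infinitely many elements may share a centre. The semi-frame condition of \cite{MO} may therefore fail, and distinct elements may be almost parallel.

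\begin{exam}[Gabor dictionaries]\label{ExGabor}
Consider the classical matching pursuit in $\mathrm L^2(\R)$, and let $\pi(z)g\coloneqq\e^{2\pi\mathrm iz_2\,\cdot}g(\cdot-z_1)$ for $z\in\R^2$. By \cite{DJJ}, there is a window $\gamma$ which decays exponentially together with its Fourier transform and for which $u_k\coloneqq\pi(k/2)\gamma$, $k\in\Z^2$, is a Parseval frame. (The tight frame in \cite{DJJ} belongs to a sublattice of index two. We take the union over both cosets and rescale.) Then (L1) holds with an exponential envelope.

Take finitely many normalized windows $g$ for which
\[
k\mapsto\sup_{|z-k/2|\le1}|\ip g{\pi(z)\gamma}|
\]
is in $\ell^p$. These are the windows in the modulation space $M^p$, and they include all Schwartz functions. Let $\cD$ be any set of time-frequency shifts of these windows which contains a Gabor frame over a lattice. If the centre of $\pi(z)g$ is a point of $\Z^2$ nearest to $2z$, then $\cD$ is $\ell^p$-localized.

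In the same way, the dictionary of all normalized Gaussians with arbitrary position, arbitrary frequency, and a width in a fixed compact subset of $(0,\infty)$ is exponentially localized. This is the dictionary of \cite{MZ} with a bounded range of scales.
\end{exam}

\begin{exam}[Downward continuation]\label{ExSphere}
Let $\cH=\mathrm L^2(\mathbb S^2)$, $\cY=\R^\ell$ and $\lambda>0$. Let $u_{(l,j)}\coloneqq Y_{l,j}$, $|j|\le l$, be the real orthonormal spherical harmonics, and let $u_k\coloneqq0$ for all other $k\in\Z^2$. The values of the exterior potential at points $r_i\xi_i$ with $r_i>1$ and $\xi_i\in\mathbb S^2$ define $\F$ by $(\F Y_{l,j})_i=r_i^{-l-1}Y_{l,j}(\xi_i)$. Let $\cD$ consist, up to normalization, of all $Y_{l,j}$ and of an arbitrary set of Abel--Poisson kernels
\[
\sum_{l,j}h^lY_{l,j}(\xi)Y_{l,j}\,,\qquad \xi\in\mathbb S^2,\quad 0\le h\le h_0<1\,.
\]
Such combinations are typical for the RFMP, see e.g.\ \cite{MT}. We give $Y_{l,j}$ the centre $(l,j)$ and all kernels the centre $0$. Since $|Y_{l,j}|\le\sqrt{2l+1}$, both $\|\F u_k\|$ and the coefficients of the kernels are $O(\e^{-c|k|})$. Hence, $\cD$ is exponentially localized. In addition, $F_\infty=\F^*(\F\F^*+\lambda\Id)^{-1}y$ satisfies $[F_\infty](k)\le C\|y\|\e^{-c|k|}$.
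\end{exam}

We may enlarge $\vp$ such that it is even and $\vp(0)\ge1$. The expansion $d=\sum_j\ip d{u_j}u_j$ gives $|\ip{\cA d}{u_k}|\le(\vp*\vp)(k-\kappa(d))$. After replacing $\vp$ by $\vp*\vp$, we can therefore also assume that
\begin{equation}\label{L4}
|\ip{\cA d}{u_k}|\le\vp(k-\kappa(d))\,.
\end{equation}
These changes preserve the class $\ell^p_s$ and exponential decay. We put $\Phi\coloneqq\|\vp\|_1\ge1$.

For $0<\ve<1$, we call a positive sequence $w\in\ell^1$ an \emph{$\ve$-flat weight at $k_0$} if $w(k_0)\ge1$ and
\begin{equation}\label{flat}
\sum_j\vp(j-k)\,|w(j)-w(k)|\le\ve\,w(k)\qquad\text{for all }k\,.
\end{equation}
Such a weight satisfies $\vp*w\le2\Phi w$.

\begin{lemma}\label{Weights}
For every $\vartheta\in(0,1)$, there is an $L\in\NN$ with $\sum_{|l|>L}\vp(l)\le\vartheta$ and the following property. For every $\eta>0$, there is a positive $w\in\ell^p_s$ with $w(0)\ge1$ and
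\begin{equation}\label{slow}
w(j)\le\e^{\eta|j-k|}w(k),\qquad\sum_{|l|>L}\vp(l)\,w(k-l)\le\vartheta\,w(k)\qquad\text{for all }j,k\,.
\end{equation}
If $\vp$ decays exponentially, then so does $w$. In particular, for each $\ve$, there is an $\ve$-flat weight at $0$, and its translates are $\ve$-flat weights at all other points.
\end{lemma}
\begin{proof}
Choose $L$ such that $b\coloneqq\vartheta^{-1}\vp\,\mathbf 1_{\{|\cdot|>L\}}$ satisfies $\|b\|_{p,s}^p\le1/2$. Then also $\|b\|_1\le1/2$. The series of convolution powers
\[
w\coloneqq\sum_{i=0}^\infty b^{*i}*\e^{-\eta|\cdot|}
\]
converges in $\ell^p_s$, and $w\ge\e^{-\eta|\cdot|}$. The first inequality in \eqref{slow} is inherited from $\e^{-\eta|\cdot|}$, and the second one is $b*w\le w$. If $\vp$ decays exponentially, then $\sum_lb(l)\e^{\theta|l|}<1$ for a small $\theta\in(0,\eta)$, which implies $\sum_kw(k)\e^{\theta|k|}<\infty$.

For the last assertion, take $\vartheta=\ve/3$, and then $\eta$ with $(\e^{\eta L}-1)\Phi\le\ve/3$. In \eqref{flat}, the terms with $|j-k|\le L$ contribute at most $\ve w(k)/3$, and the others at most $2\vartheta w(k)$.
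\end{proof}

\section{The Localization Theorem}

We sort the steps by their centres $\kappa_n\coloneqq\kappa(d_n)$. Let $\alpha_{k,0},\alpha_{k,1},\dots$ be the moduli $|\alpha_n|$ of the steps with $\kappa_n=k$ in chronological order, continued by zeros if there are only finitely many. Put
\[
T(k)\coloneqq\sum_{i\ge0}\alpha_{k,i}=\sum_{n:\,\kappa_n=k}|\alpha_n|\,.
\]
The closing remark of \cite{MO} explains that the bound on recurring choices is needed there to exclude sums like $\sum_i\frac1i\,d$. Part (a) of the following theorem shows that, for a localized dictionary, the selection rule itself excludes such sums.

\begin{them}[Localization Theorem]\label{Main}
In the setting of Problem \ref{Problem}, let $\cD$ be $\ell^p_s$-localized. Then there are a constant $M\ge2$ and a non-negative sequence $\psi\in\ell^p_s$ with $\psi(0)\ge1$, which depend only on $\vp,p,s,a,\mu$ and $t$, such that the following holds for all $y$, all $F_0$ and every run of Algorithm \ref{RFMP}.
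\begin{enumerate}[(a)]
\item For all $m\in\NN$ and $k\in\Z^\nu$,
\begin{equation}\label{rec}
\sum_{n\ge m:\ \kappa_n=k}|\alpha_n|^2\le M|\alpha_m|^2\,.
\end{equation}
In particular, for every $\tau>0$, each centre is used at most $4M$ times with $|\alpha_n|\in(\tau/2,\tau]$, and $\alpha_{k,i}\le q^i\,T(k)$ with $q\coloneqq\sqrt{1-1/M}$.
\item We have $T\le\psi*[E_0]$ and $[E_n]\le\psi*[E_0]$ for all $n$.
\end{enumerate}
If $\cD$ is exponentially localized, then $\psi$ decays exponentially.
\end{them}

\begin{proof}
\emph{Step 1: The selection criterion controls all frame coefficients.} We claim that there is a constant $C_1$ such that
\begin{equation}\label{norming}
|\ip E{u_k}|+|\ip{\cA E}{u_k}|\le C_1\sup_{d\in\cD}|\ip Ed_\cA|\qquad\text{for all }E\in\cH\text{ and all }k\,.
\end{equation}
Denote the supremum by $\tau$, and let $x(k)\coloneqq\ip E{u_k}$. Take an $\ve$-flat weight $w$ at $k_0$ and put
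\[
\chi\coloneqq\sqrt w,\qquad N\coloneqq\|\chi x\|_2,\qquad H\coloneqq\sum_k\chi(k)x(k)u_k
\]
and
\[
\Delta(j)\coloneqq\sum_k\vp(j-k)\,|\chi(j)-\chi(k)|\,|x(k)|\,.
\]
Since $|\chi(j)-\chi(k)|^2\le|w(j)-w(k)|$, the Cauchy--Schwarz inequality and \eqref{flat} give $\|\Delta\|_2\le\sqrt{\Phi\ve}\,N$. From $E=\sum_kx(k)u_k$, (L1) and \eqref{L4}, we obtain
\[
|\ip H{u_j}-\chi(j)x(j)|\le\Delta(j),\qquad
|\ip{\cA H}d-\chi(j)\ip Ed_\cA|\le\Delta(j)\quad\text{if }\kappa(d)=j\,.
\]
We take $\ell^2$-norms with respect to $j$ and use Parseval's identity and (L3), respectively. This yields
\[
N\le\|H\|+\sqrt{\Phi\ve}\,N,\qquad
\mu\sqrt a\,\|H\|\le\sqrt a\,\|\cA H\|\le\tau\|w\|_1^{1/2}+\sqrt{\Phi\ve}\,N\,.
\]
Fix $\ve$ with $\sqrt{\Phi\ve}\,\bigl(1+1/(\mu\sqrt a)\bigr)\le1/2$. Then $|x(k_0)|\le N\le2\tau\|w\|_1^{1/2}/(\mu\sqrt a)$ for every $k_0$. Since $[\cA E]\le\vp*[E]$ by (L1), the claim follows.

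\emph{Step 2: A local energy inequality.} Let $x_n(k)\coloneqq\ip{E_n}{u_k}$ and $z_n(k)\coloneqq\ip{\cA E_n}{u_k}$. The density $J_n(k)\coloneqq\operatorname{Re}\bigl(z_n(k)\overline{x_n(k)}\bigr)$ has the sum $\|E_n\|_\cA^2$. By \eqref{step},
\[
\sum_k\bigl(J_{n-1}(k)-J_n(k)\bigr)=|\alpha_n|^2\,.
\]
Moreover, $J_{n-1}-J_n=\operatorname{Re}\bigl((z_{n-1}-z_n)\overline{x_{n-1}}+z_n\overline{(x_{n-1}-x_n)}\bigr)$. Hence, (L2) and \eqref{L4} imply
\[
|J_{n-1}(k)-J_n(k)|\le|\alpha_n|\,\vp(k-\kappa_n)\bigl(|x_{n-1}(k)|+|z_n(k)|\bigr)\,.
\]
For every bounded sequence $w\ge0$, we have
\[
w(\kappa_n)|\alpha_n|^2=\sum_kw(k)(J_{n-1}-J_n)(k)+\sum_k\bigl(w(\kappa_n)-w(k)\bigr)(J_{n-1}-J_n)(k)\,.
\]
The span of $\cD$ is dense by (L3), so $\|J_n\|_1\to0$ by Lemma \ref{Convlemma}. Summation over $n\ge m$ gives
\begin{align}
\sum_{n\ge m}w(\kappa_n)|\alpha_n|^2
&\le\sum_kw(k)\,|x_{m-1}(k)|\,|z_{m-1}(k)|\notag\\
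&\quad+\sum_{n\ge m}|\alpha_n|\sum_k\vp(k-\kappa_n)\,|w(k)-w(\kappa_n)|\,\bigl(|x_{n-1}(k)|+|z_n(k)|\bigr)\,.\label{energy}
\end{align}

\emph{Step 3: Proof of (a).} We combine \eqref{norming} with the selection rule in \eqref{step} and with $|z_n|\le|z_{n-1}|+\Phi|\alpha_n|$. With $C_2\coloneqq C_1/t+\Phi$, this shows that
\[
|x_{n-1}(k)|+|z_{n-1}(k)|\le C_2|\alpha_n|\quad\text{and}\quad|x_{n-1}(k)|+|z_n(k)|\le C_2|\alpha_n|
\]
for all $n$ and $k$. Let $w$ be a $1/(2C_2)$-flat weight at $k_0$. By \eqref{flat}, the last term in \eqref{energy} is at most one half of the left-hand side, which is finite. Consequently,
\[
\sum_{n\ge m:\ \kappa_n=k_0}|\alpha_n|^2\le\sum_{n\ge m}w(\kappa_n)|\alpha_n|^2\le2C_2^2\|w\|_1\,|\alpha_m|^2\,.
\]
This is \eqref{rec} with $M\coloneqq2C_2^2\|w\|_1$. The bound $4M$ follows if $m$ is the first step with $|\alpha_m|\in(\tau/2,\tau]$.

Next, let $m$ run through the steps with the centre $k$. Then \eqref{rec} reads $\sum_{i'\ge i}\alpha_{k,i'}^2\le M\alpha_{k,i}^2$. Each of these tails is, therefore, at most $q^2$ times the previous one. With $S(k)\coloneqq(\sum_i\alpha_{k,i}^2)^{1/2}$ and $1-q\ge1/(2M)$, we obtain
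\begin{equation}\label{ST}
\alpha_{k,i}\le q^iS(k),\qquad S(k)\le T(k)\le2MS(k)\le2M^{3/2}\alpha_{k,0}\,.
\end{equation}
This proves (a). It also shows that $T\in\ell^2$, because $\|S\|_2=\|E_0\|_\cA$.

\emph{Step 4: An interior estimate.} Put $f\coloneqq\vp*[E_0]$ and $V\coloneqq f+\vp*T$. These sequences are bounded. By (L1), (L2), \eqref{L4} and $\vp(0)\ge1$,
\begin{equation}\label{major}
|x_0|,\,|z_0|\le f\qquad\text{and}\qquad T,\,|x_n|,\,|z_n|\le V\quad\text{for all }n\,.
\end{equation}
It thus suffices to prove $V\le\psi*[E_0]$.

Let $K\coloneqq24\Phi^2M^2$ and $\ve\coloneqq1/(8K)$. Fix an $\ve$-flat weight $w_0$ at $0$, and let $w\coloneqq w_0(\cdot-k_0)$. For an arbitrary set $B\ni k_0$, write
\[
\|b\|_w^2\coloneqq\sum_{k\in B}w(k)b(k)^2,\qquad h\coloneqq\vp*(\mathbf 1_{B^c}V)\,.
\]
We apply \eqref{energy} with $m=1$ to the truncated weight $w_B\coloneqq w\mathbf 1_B$. Due to \eqref{major},
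\[
\|S\|_w^2\le\|f\|_w^2+2\sum_{j,k}\vp(j-k)\,|w_B(j)-w_B(k)|\,V(j)V(k)\,.
\]
For $j,k\in B$, we use $2V(j)V(k)\le V(j)^2+V(k)^2$ and \eqref{flat}. These pairs contribute at most $2\ve\|V\|_w^2$ to the right-hand side. The pairs with exactly one index in $B$ contribute $4\sum_{k\in B}w(k)V(k)h(k)$. With \eqref{ST}, we get
\[
\|T\|_w^2\le4M^2\bigl(\|f\|_w^2+2\ve\|V\|_w^2+4\|V\|_w\|h\|_w\bigr)\,.
\]
On the other hand, $V\le f+h+\vp*(\mathbf 1_BT)$. The Cauchy--Schwarz inequality and $\vp*w\le2\Phi w$ give $\|\vp*(\mathbf 1_BT)\|_w^2\le2\Phi^2\|T\|_w^2$. Hence,
\begin{align*}
\|V\|_w^2&\le3\|f\|_w^2+3\|h\|_w^2+K\bigl(\|f\|_w^2+2\ve\|V\|_w^2+4\|V\|_w\|h\|_w\bigr)\\
&\le(3+K)\|f\|_w^2+(3+16K^2)\|h\|_w^2+\tfrac12\|V\|_w^2\,.
\end{align*}
All terms are finite. We conclude that, for every $B\ni k_0$,
\begin{equation}\label{interior}
V(k_0)\le\|V\|_w\le6K\bigl(\|f\|_w+\|h\|_w\bigr)\,.
\end{equation}

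\emph{Step 5: Proof of (b).} We compare $V$ with a majorant which varies much more slowly than $w_0$. Let $\Omega\coloneqq\|w_0\|_1^{1/2}$, and choose $\vartheta>0$ with
\[
6K(3\Omega+12\Phi)\,\vartheta\le\tfrac12\,.
\]
Let $L$ belong to $\vartheta$ according to Lemma \ref{Weights}. Choose an integer $\rho>L$ such that $\sum_{|k|>\rho-L}w_0(k)\le\vartheta^2$, and let $\omega\in\ell^p_s$ be the sequence of that lemma for $\eta=1/\rho$. None of these choices depends on the run.

For $\zeta>0$, the sequence $W\coloneqq\omega*f+\zeta$ satisfies $W\ge f$ and both inequalities in \eqref{slow}. In particular, $\vp*W\le(\e\Phi+\vartheta)W\le4\Phi W$. Since $V$ is bounded, $\Lambda\coloneqq\sup_kV(k)/W(k)$ is finite.

Fix $k_0$ and let $B\coloneqq\{k:|k-k_0|\le\rho\}$. On $B$, we have $W\le3W(k_0)$. Thus, $\|f\|_w\le3\Omega W(k_0)$, and $h\le12\Phi\Lambda W(k_0)$ on $B$. If $|k-k_0|\le\rho-L$, then all points of $B^c$ have a distance greater than $L$ from $k$, and \eqref{slow} gives the better bound $h(k)\le3\vartheta\Lambda W(k_0)$. By the choice of $\rho$,
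\[
\|h\|_w\le(3\Omega+12\Phi)\,\vartheta\,\Lambda\,W(k_0)\,.
\]
Now \eqref{interior} yields $V(k_0)\le(18K\Omega+\Lambda/2)W(k_0)$ for every $k_0$, so $\Lambda\le36K\Omega$. We let $\zeta\to0$ and obtain $V\le\psi*[E_0]$ with $\psi\coloneqq36K\Omega\,\omega*\vp\in\ell^p_s$. If $\vp$ decays exponentially, then so do $\omega$ and $\psi$.
\end{proof}

From now on, $C$ and $c$ denote positive constants which may depend on the quantities listed in Theorem \ref{Main} and on the exponent $r$ below, but not on $y$, $F_0$ or the run.

\begin{coll}[Sparsity]\label{Sparse}
Let the assumptions of Theorem \ref{Main} hold.
\begin{enumerate}[(a)]
\item The series $F_\infty-F_0=\sum_n\alpha_nd_n$ converges unconditionally, and
$\|\sum_{n\in I}\alpha_nd_n\|\le C\|E_0\|$ for every $I\subset\NN$.
\item For $p\le r\le\infty$, we have $c\,\|[E_0]\|_r\le\|(\alpha_n)_n\|_r\le C\,\|[E_0]\|_r$.
\item For $p\le r\le1$ and every representation $F_\infty-F_0=\sum_jc_j\tilde d_j$ with $\tilde d_j\in\cD$,
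\[
\sum_n|\alpha_n|^r\le C\sum_j|c_j|^r\,.
\]
\end{enumerate}
\end{coll}
\begin{proof}
(a) Let $T_m(k)\coloneqq\sum_{n\ge m:\,\kappa_n=k}|\alpha_n|$. For a finite set $I\subset[m,\infty)$, condition (L2) gives $[\sum_{n\in I}\alpha_nd_n]\le\vp*T_m$. Therefore, $\|\sum_{n\in I}\alpha_nd_n\|\le\Phi\|T_m\|_2$. By \eqref{ST}, this bound is at most $2M\Phi\|E_0\|_\cA$, and it tends to $0$ by dominated convergence. Note that $\|\cA\|\le\Phi$ by (L1).

(b) The upper bound follows from $\alpha_{k,i}\le q^i(\psi*[E_0])(k)$. The lower bound follows from $[E_0]\le\vp*T$ and the last inequality in \eqref{ST}.

(c) By (L2), $\|[E_0]\|_r^r\le\|\vp\|_r^r\sum_j|c_j|^r$. Now use (b).
\end{proof}

Part (a) justifies splitting the result according to the type of the trial functions, because each part converges separately. By part (c), one run solves the $\ell^r$-minimization problem over $\cD$ up to a constant factor, simultaneously for all $r\in[p,1]$.

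\begin{coll}[Convergence rates]\label{Rates}
Let the assumptions of Theorem \ref{Main} hold, and let $n\in\NN$.
\begin{enumerate}[(a)]
\item For $p\le r<2$ and every $G\in\cH$,
\[
\|F_\infty-F_n\|\le C\bigl(\|E_0-G\|+n^{1/2-1/r}\|[G]\|_r\bigr)\,.
\]
If $r\le1$ and $G=\sum_jc_j\tilde d_j$ with $\tilde d_j\in\cD$, then $\|[G]\|_r$ may be replaced by $\|(c_j)_j\|_r$.
\item If $\cD$ is exponentially localized, then, for all $m\in\NN$, all $\tilde d_1,\dots,\tilde d_m\in\cD$ and all scalars $c_1,\dots,c_m$,
\[
\|F_\infty-F_n\|\le C\,\Bigl\|E_0-\sum_{j=1}^mc_j\tilde d_j\Bigr\|+C\exp\Bigl(-c\Bigl(\frac nm\Bigr)^{1/(\nu+1)}\Bigr)\sum_{j=1}^m|c_j|\,.
\]
\item If $\cD$ is exponentially localized and $[E_0](k)\le Q\e^{-\theta|k|}$ for some $Q,\theta>0$, then $\|F_\infty-F_n\|\le CQ\exp(-cn^{1/(\nu+1)})$, where the constants also depend on $\theta$.
\end{enumerate}
\end{coll}
\begin{proof}
For a non-negative family $b$, let $\tail_n(b)$ be the smallest $\ell^2$-norm which remains after deleting at most $n$ entries. By \eqref{rec}, $|\alpha_l|\le\sqrt M\min_{l'\le l}|\alpha_{l'}|$. This minimum does not exceed the $l$-th largest modulus of all coefficients. Lemma \ref{Convlemma} thus gives
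\[
\|E_n\|_\cA\le\sqrt M\,\tail_n\bigl((\alpha_{k,i})_{k,i}\bigr)\,.
\]
By Theorem \ref{Main}, we have $\alpha_{k,i}\le b_{k,i}+q^i(\psi*[E_0-G])(k)$ with $b_{k,i}\coloneqq q^i(\psi*[G])(k)$. Hence,
\[
\|E_n\|\le C\bigl(\|E_0-G\|+\tail_n(b)\bigr)\,.
\]
Part (a) follows from Stechkin's inequality $\tail_n(b)\le n^{1/2-1/r}\|b\|_r$, from $\|b\|_r\le C\|[G]\|_r$, and from (L2).

In part (b), take $G=\sum_jc_j\tilde d_j$. Then $b_{k,i}\le C\sum_j|c_j|\exp\bigl(-c(i+|k-\kappa(\tilde d_j)|)\bigr)$. Let $N\coloneqq\lfloor\frac12(n/m)^{1/(\nu+1)}\rfloor$, and delete all entries with $i<N$ and $|k-\kappa(\tilde d_j)|<N$ for some $j$. These are at most $m(2N)^{\nu+1}\le n$ entries. The sum of the remaining ones is at most $C\e^{-cN}\sum_j|c_j|$. Part (c) is the same argument with $G=E_0$ and the single centre $0$.
\end{proof}

The exponent in (a) is already the best possible one for an orthonormal basis. For the Gabor dictionaries of Example \ref{ExGabor}, the classical matching pursuit thus has the error $O(n^{1/2-1/r})$ for every signal in the modulation space $M^r$, $p\le r<2$. In Example \ref{ExSphere} with $F_0=0$, we obtain
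\[
\|F_\infty-F_n\|\le C\exp(-cn^{1/3})\,\|y\|\qquad\text{for all data }y\,.
\]

\section{The Unpenalized Case}

Let $\lambda=0$ and $F_0=0$, and let $\F$ be injective but not necessarily bounded below. Algorithm \ref{RFMP} is still defined, and the residuals $R^n$ are the errors of the classical matching pursuit for $y$ with the dictionary $\F\cD\subset\cY$. Lemma \ref{Convlemma} then only gives convergence in the data space. Since the estimates of Theorem \ref{Main} are pointwise, they can be transferred to $\cH$.

\begin{them}\label{Unpen}
In this situation, let $\F\cD$ be $\ell^1_s$-localized for the classical matching pursuit in $\cY$, with the frame $(u_k)_k$ and with $\psi$ from Theorem \ref{Main}. Assume that there are numbers $\sigma_k>0$ and $C_0$ such that $\sigma_j\le C_0(1+|j-k|)^s\sigma_k$ for all $j,k$ and
\begin{equation}\label{equiv}
C_0^{-1}\|F\|^2\le\sum_k\sigma_k^{-2}|\ip{\F F}{u_k}|^2\le C_0\|F\|^2\qquad\text{for all }F\in\cH\,.
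\end{equation}
Let $F^\dagger\in\cH$ be arbitrary.
\begin{enumerate}[(a)]
\item If $y=\F F^\dagger$, then $F_n\to F^\dagger$ in $\cH$.
\item Let $\delta>0$ and $[y-\F F^\dagger]\le\delta$, which holds if $\|y-\F F^\dagger\|\le\delta$. Fix $\Theta\ge2\|\psi\|_1$, and stop at the first $n\ge0$ with $|\alpha_{n+1}|\le\Theta\delta$. Then
\[
\|F^\dagger-F_n\|^2\le C\sum_k\sigma_k^{-2}\min\bigl\{\delta,\,(\vp*\psi*[\F F^\dagger])(k)\bigr\}^2\,,
\]
where $C$ also depends on $C_0$ and $\Theta$. The right-hand side tends to $0$ as $\delta\to0$.
\end{enumerate}
\end{them}
\begin{proof}
Put $b\coloneqq[\F F^\dagger]$. By \eqref{equiv}, $b/\sigma\in\ell^2$. The condition on $\sigma_j/\sigma_k$ and Young's inequality show that $(\psi*b)/\sigma$ and $(\vp*\psi*b)/\sigma$ are in $\ell^2$ as well.

In case (a), the sequences $[\F(F^\dagger-F_n)]$ tend to $0$ pointwise and are bounded by $\psi*b$. The claim follows from \eqref{equiv} by dominated convergence.

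In case (b), the stopping index exists because $\alpha_n\to0$. If the centre $k$ is used in one of the first $n$ steps, then
\[
2\|\psi\|_1\delta<T(k)\le(\psi*b)(k)+\|\psi\|_1\delta\,,
\]
and so $T(k)\le2(\psi*b)(k)$. Hence, $[\F F_n]\le2\vp*\psi*b$, which gives $[\F(F^\dagger-F_n)]\le3\vp*\psi*b$. On the other hand, \eqref{norming} and the stopping rule yield
\[
[\F(F^\dagger-F_n)]\le[R^n]+\delta\le(C_1\Theta/t+1)\,\delta\,.
\]
We insert the minimum of both bounds into \eqref{equiv}. The last assertion follows again by dominated convergence.
\end{proof}

The bound in (b) has the form known from thresholding in a wavelet--vaguelette decomposition \cite{Don}, although the algorithm uses neither $(u_k)_k$ nor $(\sigma_k)_k$.

For example, let $\F=(1-\partial^2)^{-s/2}$ on $\mathrm L^2(\R)$, and let $\cD$ be a rescaled Gabor frame with a Schwartz window $g$ over a rectangular lattice. Take $u_k$ from Example \ref{ExGabor} and $\sigma_k\coloneqq(1+|k_2|)^{-s}$. By Peetre's inequality, $\F\pi(z)g=(1+|z_2|)^{-s}\pi(z)g_z$, where the $g_z$ are bounded in the Schwartz space and bounded away from $0$ in $\mathrm L^2(\R)$. This gives (L2). For every such Gabor frame, the $\ell^2$-norm of the frame coefficients multiplied by $(1+|z_2|)^s$ is equivalent to the Sobolev norm of order $s$, see \cite[Chapters 11--13]{GroBook}. This gives (L3) and \eqref{equiv}.

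\section{The Limits of the Localization Theorem}

In this section, we consider the classical matching pursuit with $t=1$ and $F_0=0$. We use a building block which is a variant of an example by DeVore and Temlyakov \cite{DT}. Let $u,u'$ be orthonormal, and let $h\perp u,u'$ with $\|h\|^2\le1/50$. Choose $\beta\in[0,1/25]$ with $\beta(1-\beta)=\|h\|^2$, and put
\begin{equation}\label{block}
g\coloneqq(1-\beta)u+u'+h\,.
\end{equation}
Then $\ip{u+u'}g=\|g\|^2=2-\beta$. Hence, a step with $g/\|g\|$ transforms the error $u+u'$ into $\beta u-h$, and its coefficient is $\|g\|\ge1.4$.

\begin{prop}\label{Sharp}
\begin{enumerate}[(a)]
\item Let $0<p\le1$. There are a dictionary which satisfies \textup{(L1)--(L3)} with $\nu=1$ and $\vp(k)=C(1+|k|)^{-1/p}$, and a sum $y$ of two of its elements, such that $\sum_n|\alpha_n|^p=\infty$.
\item For every $\nu$, the exponent $1/(\nu+1)$ in Corollary \ref{Rates}(c) cannot be increased.
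\end{enumerate}
\end{prop}
\begin{proof}
(a) Take the standard basis $(u_k)_k$ of $\ell^2(\Z)$ and the element $g/\|g\|$ with the centre $0$, where $g$ is given by \eqref{block} with $u=u_0$, $u'=u_{-1}$, $h=\sum_{j\ge1}h_ju_j$ and $h_j=j^{-1/p}/10$. For $y=u+u'$, the first step uses $g$ and leaves $\beta u-h$.

As long as $g$ is not used again, the coordinates are deleted in decreasing order of their moduli. If $E=\beta u-\sum_{j\ge i}h_ju_j$, then $0\le\ip Eg\le\beta(1-\beta)<\beta$. If $E=-\sum_{j\ge i}h_ju_j$, then $|\ip Eg|\le h_i^2\sum_{j\ge i}(i/j)^2\le2ih_i^2<h_i$. Thus, $g$ is never used again, and all $h_j$ occur among the $|\alpha_n|$.

(b) Split $\ell^2(\Z^\nu)$ into the planes spanned by $u_k$ and $u_{k+(1,0,\dots,0)}$ with $k_1$ even. Let $\cD$ contain two unit vectors with the angle $\pi/4$ in each plane. Let the component of $y$ in this plane have the norm $\e^{-|k|}$ and be orthogonal to one of the two vectors. Each step multiplies the norm of one component of the error by exactly $2^{-1/2}$. For an error of at most $\e^{-N}$, every plane with $|k|\le N/2$ needs at least $N$ steps. Hence, $n\ge cN^{\nu+1}$.
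\end{proof}

We finally determine which geometries can replace $\Z^\nu$. Let $\Gamma$ be an infinite connected graph whose degrees are at most $D$. Let $N_\Gamma(\rho)$ be the largest number of vertices in a ball of radius $\rho$. Since $N_\Gamma$ is submultiplicative, the limit
\[
\gamma_\Gamma\coloneqq\lim_{\rho\to\infty}N_\Gamma(\rho)^{1/\rho}=\inf_{\rho\in\NN}N_\Gamma(\rho)^{1/\rho}
\]
exists. The graph has \emph{subexponential growth} if $\gamma_\Gamma=1$.

Let $X\coloneqq\Gamma\times\{1,2\}$, where distances are those of the underlying vertices. A dictionary of unit vectors in $\ell^2(X)$ has \emph{finite range} if there are centres $\kappa(d)\in X$ and a number $L$ such that each $d$ is supported within the distance $L$ of $\kappa(d)$ and (L3) holds.

\begin{them}\label{Growth}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The graph $\Gamma$ has subexponential growth.
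\item For every dictionary of finite range in $\ell^2(X)$ and every $p\in(0,1]$, there is a constant $C$ such that $\|(\alpha_n)_n\|_p\le C\|y\|_p$ for all $y\in\ell^p(X)$ and every run of the classical matching pursuit.
\end{enumerate}
\end{them}
\begin{proof}
Assume (i), and let $(u_k)_{k\in X}$ be the standard basis. In Steps 1--4 of the proof of Theorem \ref{Main}, replace $\vp(j-k)$ by the symmetric kernel $\mathbf 1_{\{\dist(j,k)\le L\}}$ and $\Phi$ by its largest row sum. These steps use the lattice only to obtain $\ve$-flat weights at all points $k_0$ with uniformly bounded sums. Here, $w\coloneqq\e^{-\eta\dist(\cdot,k_0)}$ is $\ve$-flat if $(\e^{\eta L}-1)\Phi\le\ve$, and (i) implies
\begin{equation}\label{summable}
\sup_{k_0}\sum_k\e^{-\eta\dist(k,k_0)}<\infty\qquad\text{for every }\eta>0\,.
\end{equation}
Hence, \eqref{ST} and \eqref{interior} remain valid. We take $B=X$ in \eqref{interior}, so that $h=0$, and get
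\[
T(k_0)^p\le(6K)^p\sum_k\e^{-p\eta\dist(k,k_0)/2}f(k)^p,\qquad f(k)=\sum_{j:\,\dist(j,k)\le L}|y(j)|\,.
\]
Summation over $k_0$ and \eqref{summable} give $\|T\|_p\le C\|y\|_p$. Together with $\alpha_{k,i}\le q^iT(k)$, this is (ii).

Now let $\gamma_\Gamma>1$. We first construct disjoint finite rooted trees $\cT_1,\cT_2,\ldots\subset\Gamma$ and numbers $\rho_i\to\infty$ such that $\cT_i$ has a depth of at most $\rho_i$ and at least $\gamma_\Gamma^{\rho_i/2}$ vertices. Let $Z$ be the finite set of the vertices already used. Take a breadth-first spanning tree of a ball with the radius $\rho$ and at least $\gamma_\Gamma^\rho$ vertices. After the removal of $Z$, at most $1+D|Z|$ subtrees remain, each of depth at most $\rho$. For large $\rho$, one of them has the required size.

For a vertex $v$, let $u_v,u_v'$ be its two basis vectors, and let $y_v\coloneqq u_v+u'_v$. Put $\theta\coloneqq1/(10D)$. For each vertex $v$ of the trees, define $g_v$ and $\beta_v$ by \eqref{block} with
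\[
u=u_v,\qquad u'=u_v',\qquad h=\theta\sum_{v'\text{ child of }v}y_{v'}\,.
\]
The standard basis and all $g_v/\|g_v\|$ form a dictionary of finite range.

Let $y\coloneqq y_v$ for the root $v$ of $\cT_i$. We show by induction that, at every time, each vertex $v\in\cT_i$ of depth $l$ is in one of the following states, where $E|_v$ is the part of the current error at $v$:
\begin{itemize}
\item \emph{waiting}: $E|_v=0$, and its parent is waiting or active;
\item \emph{active}: $E|_v=(-\theta)^ly_v$, and all its descendants are waiting;
\item \emph{spent}: $g_v$ has been used, and $E|_v$ is $(-\theta)^l\beta_vu_v$ or $0$.
\end{itemize}
Outside $\cT_i$, the error vanishes. Initially, the root is active and all other vertices are waiting.

Suppose that the description holds and that $z\coloneqq\|E\|_\infty>0$. If $v$ is not active, then
\[
\frac{|\ip E{g_v}|}{\|g_v\|}\le\frac{(1+2D\theta)z}{1.4}<z\,,
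\]
so $g_v$ is not chosen. If $v$ is active, then $|\ip E{g_v}|/\|g_v\|=\theta^l\|g_v\|>\theta^l$, so neither $u_v$ nor $u'_v$ is chosen. Only two kinds of steps remain. One deletes the non-zero coordinate of a spent vertex. The other uses $g_v$ for an active vertex $v$, which makes $v$ spent and its children active. This completes the induction.

The error vanishes after at most $2|\cT_i|$ steps, and then all vertices are spent. Therefore,
\[
\sum_n|\alpha_n|^p\ge|\cT_i|\,\theta^{p\rho_i}\ge\bigl(\gamma_\Gamma^{1/2}\theta^p\bigr)^{\rho_i}\,,
\]
whereas $\|y\|_p^p=2$. For sufficiently small $p$, the right-hand side is unbounded in $i$, and (ii) fails.
\end{proof}

\begin{rem}
The results are related to earlier work as follows.
\begin{itemize}
\item For arbitrary dictionaries and $\ell^1$-expansions, the order $n^{-1/6}$ was proved in \cite{DT}, and the sharp exponent $0.182\ldots$ was determined in \cite{KS}. The rate in \cite{KM} is of this general type. Better rates for the unmodified matching pursuit were known under conditions close to orthogonality, namely quasi-orthogonality \cite{Tem99} or small cumulative coherence \cite{GV,Liv}. Theorem \ref{Main} contains no smallness condition.
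\item For localized frames, the order $n^{1/2-1/r}$ is known to be attained by other methods: by thresholding the canonical frame coefficients \cite{GS,Gro04}, and by adaptive iterations with a coarsening step \cite{DFG}. Corollary \ref{Rates} shows that the greedy iteration attains it without a dual frame, coarsening or orthogonalization.
\item Estimating commutators with slowly varying functions is an idea from the linear theory, in particular from Sj\"ostrand's proof of Wiener's lemma \cite{Sjo}. The estimate \eqref{norming} is of a known type, see \cite{ABK}. The new point is Step 3: the selection rule makes the commutator error of each step proportional to the energy gained in that step.
\item The constants depend on $\lambda$ through $\mu$ and $\vp$, and we have not tried to make them small. In Example \ref{ExSphere}, they also depend on $h_0$ and on the data points. Dictionaries with an unbounded range of scales, such as general wavelet frames, are not covered. Their natural index sets grow exponentially, and Theorem \ref{Growth} shows that localization alone cannot give the estimate for all $p$ on such sets.
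\end{itemize}
\end{rem}

\end{document}
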